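# A short proof of the monotonicity of Lagrange multipliers in Krylov trust-region subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a quadratic function with a symmetric, possibly indefinite, matrix be minimized over a fixed Euclidean ball centred at the origin, within the successive Krylov subspaces generated by its matrix and its linear term. Lukšan, Matonoha and Vlček proved that the Lagrange multipliers of these subproblems form a nondecreasing sequence. We give a short proof that uses only the first-order optimality conditions. In a suitably signed Lanczos basis every solution has positive coordinates. Two multipliers can then be compared in a single equation, the one at which the ratio of the coordinates of the two solutions is largest. No matrix is inverted, and no distinction between definite and singular matrices is needed.

**Keywords:** Trust-region subproblems, Lagrange multipliers, Krylov subspaces, Lanczos method, monotonicity.

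## 1 Introduction

A trust-region method for unconstrained optimization obtains its step from the subproblem

$$\text{minimize}\quad Q(d)=\frac12 d^TBd+g^Td\quad\text{subject to}\quad \|d\|\le\Delta, \tag{1}$$

where $B\in\mathcal R^{n\times n}$ is symmetric, $g\in\mathcal R^n$, $\Delta>0$ and the norm is Euclidean. The method of Moré and Sorensen [10] solves (1) by matrix factorizations. For large $n$ it is usual to work instead in the Krylov subspaces

$$\mathcal K_j=\mathrm{span}\{g,Bg,\dots,B^{j-1}g\}.$$

Steihaug [11] and Toint [12] follow the conjugate gradient iterates and stop, at the latest, on the boundary of the ball. Gould, Lucidi, Roma and Toint [5] use the Lanczos process to solve the restricted subproblems

$$\text{minimize}\quad Q(d)\quad\text{subject to}\quad d\in\mathcal K_j,\quad \|d\|\le\Delta. \tag{2}$$

Throughout, a solution means a global minimizer. By the first-order Lagrange rule, every solution $d$ of (2) has a multiplier $\lambda$ such that

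$$(B+\lambda I)d+g\perp\mathcal K_j,\qquad \lambda\ge0,\qquad \lambda(\Delta-\|d\|)=0. \tag{3}$$

The rule applies because the gradient of $\|d\|^2$ does not vanish on the boundary of the ball.

Lukšan, Matonoha and Vlček [7, Theorem 3] showed that these multipliers do not decrease as $j$ grows; see also [8], [9]. This is the main theorem behind their shifted Steihaug-Toint method, in which the multiplier of a small subproblem serves as a shift of $B$. Jia and Wang [6] take the theorem as a starting point for bounds on the convergence of the multipliers. Cartis, Gould and Lange [1] proved an analogue for regularized quadratic functions.

The proof in [7] varies the subspace and the shift separately. It rests on four lemmas:

- Steihaug's theorem on the growth of the norms of conjugate gradient iterates;
- the invariance of Krylov subspaces under shifts;
- the reversal of the semidefinite order by inversion;
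- the decrease of the norm of the solution as the shift grows.

These are combined with the second-order optimality condition. Two singular cases are treated separately, one of them by a limiting argument.

The proof given here compares the two solutions directly and needs only (3). Its devices are classical. Changing signs to make the off-diagonal entries of the Lanczos matrix negative is the basis of Frommer's $M$-matrix proof [4] that Lanczos approximations to Stieltjes functions of positive definite matrices converge monotonically. Druskin [3] obtained a related result for the exponential. Passing to absolute values and examining an extremal ratio of coordinates are standard in Perron-Frobenius theory, following Collatz [2] and Wielandt [13]. Our contribution is to apply these devices to the constrained solutions themselves, which makes all the auxiliary results above unnecessary. We are not aware of an earlier proof of the theorem along these lines.

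Section 2 contains the complete proof. Section 3 derives some consequences, and Section 4 concludes.

## 2 Monotonicity of the Lagrange multipliers

We first write (2) in Lanczos coordinates and prove one lemma about their signs. Assume for now that $g\ne0$, and let $m=\dim\mathcal K_n$. Once $\mathcal K_{j+1}=\mathcal K_j$, this subspace is invariant under $B$ and the sequence stops growing. Thus $\dim\mathcal K_j=j$ for $j\le m$, and $\mathcal K_j=\mathcal K_m$ for $j\ge m$.

Choose orthonormal vectors $z_1,\dots,z_m$ such that $z_1,\dots,z_j$ span $\mathcal K_j$ for each $j\le m$. Since $Bz_i\in\mathcal K_{i+1}$ and $B$ is symmetric, $z_r^TBz_i=0$ whenever $|r-i|>1$. For $i<m$ we have $z_{i+1}^TBz_i\neq0$, since otherwise $\mathcal K_{i+1}=\mathcal K_i$. We can therefore choose the signs of $z_1,z_2,\dots$ in turn so that

$$\beta_1=-z_1^Tg>0,\qquad \beta_i=-z_i^TBz_{i-1}>0\quad(2\le i\le m).$$

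Put $\alpha_i=z_i^TBz_i$ and $\beta_{m+1}=0$.

For $j\le m$ and $d=\sum_{i=1}^j x_iz_i\in\mathcal K_j$, we use the convention

$$x_0=1,\qquad x_{j+1}=0.$$

Then

$$\|d\|^2=\sum_{i=1}^jx_i^2,\qquad Q(d)=\frac12\sum_{i=1}^j\alpha_ix_i^2-\sum_{i=1}^j\beta_ix_{i-1}x_i, \tag{4}$$

and the orthogonality condition in (3) reads

$$(\alpha_i+\lambda)x_i=\beta_ix_{i-1}+\beta_{i+1}x_{i+1},\qquad 1\le i\le j. \tag{5}$$

**Lemma 1** *Let $g\ne0$ and $1\le j\le m$. The coordinates $x_1,\dots,x_j$ of every solution $d$ of (2) are positive.*

**Proof.** The vector $\hat d=\sum_{i=1}^j|x_i|z_i$ is feasible, so (4) gives

$$0\ge Q(d)-Q(\hat d)=\sum_{i=1}^j\beta_i\big(|x_{i-1}x_i|-x_{i-1}x_i\big).$$

The terms of the sum are nonnegative, so they all vanish. Hence $x_{i-1}x_i\ge0$ for each $i$, and $\hat d$ is also a solution. Equation (5) for $\hat d$ and its multiplier $\hat\lambda$ gives $(\alpha_i+\hat\lambda)|x_i|\ge\beta_i|x_{i-1}|$. Thus $x_{i-1}>0$ implies $x_i\neq0$, and therefore $x_i>0$. Since $x_0=1$, the lemma follows by induction. □

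The following statement is Theorem 3 of [7].

**Theorem 1** *Let $B$ be symmetric, $g\in\mathcal R^n$, $\Delta>0$ and $1\le k\le l\le n$. Let $d_k$ and $d_l$ be solutions of (2) for $j=k$ and $j=l$, with Lagrange multipliers $\lambda_k$ and $\lambda_l$. Then*

$$\lambda_k\le\lambda_l.$$

**Proof.** We may assume that $\lambda_k>0$, so that $\|d_k\|=\Delta\ge\|d_l\|$. In particular $\mathcal K_k\ne\{0\}$, so $g\ne0$. Replacing an index larger than $m$ by $m$ does not change the subproblem, so we may also assume that $k\le l\le m$.

Let $x_i$ and $y_i$ be the coordinates of $d_k$ and $d_l$, which are positive by Lemma 1, and put

$$t=\max_{1\le i\le k}\frac{x_i}{y_i}.$$

Then $\|d_k\|\le t\|d_l\|$, so $t\ge1$. Consequently the inequality $x_i\le ty_i$ holds also for $i=0$, where $x_0=y_0=1$. It holds for $i=k+1$ as well, where $x_{k+1}=0\le y_{k+1}$.

Take an index $i\in\{1,\dots,k\}$ with $x_i=ty_i$. Using (5) for both solutions, we obtain

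$$(\alpha_i+\lambda_k)x_i=\beta_ix_{i-1}+\beta_{i+1}x_{i+1}\le t(\beta_iy_{i-1}+\beta_{i+1}y_{i+1})=(\alpha_i+\lambda_l)x_i. \tag{6}$$

Since $x_i>0$, this gives $\lambda_k\le\lambda_l$. □

## 3 Consequences

The proof of Theorem 1 is complete, and nothing below is needed for it. We first note that the inequality (6) can be made strict while the subspaces are still growing.

**Corollary 2** *Let $g\ne0$ and $1\le k<l\le m$. Let $d_k$ and $d_l$ solve (2) for $j=k$ and $j=l$, possibly with different positive radii, and let $\lambda_k$ and $\lambda_l$ be their multipliers. Then*

$$\|d_k\|\ge\|d_l\|\quad\Rightarrow\quad\lambda_k<\lambda_l.$$

*In particular, if the radii are equal and $\lambda_l>0$, then $\lambda_k<\lambda_l$.*

**Proof.** The derivation of (6) uses only Lemma 1, equation (5) and the inequality $\|d_k\|\ge\|d_l\|$. Take the largest $i\le k$ with $x_i=ty_i$. Then $x_{i+1}<ty_{i+1}$, by the choice of $i$ if $i<k$, and because $x_{k+1}=0<y_{k+1}$ if $i=k$. Since $i+1\le m$, we have $\beta_{i+1}>0$, so (6) is strict. For the last assertion, either $\lambda_k=0<\lambda_l$, or $\lambda_k>0$ and $\|d_k\|=\Delta\ge\|d_l\|$. □

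Corollary 2 yields two known results on the growth of norms. In both, $g\ne0$ and $1\le k<l\le m$.

- *Steihaug [11].* Let $B$ be positive definite, and let $d_j$ minimize $Q$ on $\mathcal K_j$. For large $\Delta$, the vectors $d_k$ and $d_l$ solve (2) with multiplier zero. Hence $\|d_k\|<\|d_l\|$.

- *Cartis, Gould and Lange [1].* Let $s_j$ minimize $Q(s)+(\sigma/p)\|s\|^p$ on $\mathcal K_j$, where $\sigma>0$ and $p>2$. Stationarity gives $(B+\sigma\|s_j\|^{p-2}I)s_j+g\perp\mathcal K_j$, so $s_j\ne0$. Moreover, $s_j$ solves (2) with radius $\|s_j\|$ and multiplier $\sigma\|s_j\|^{p-2}$. If $\|s_k\|\ge\|s_l\|$, Corollary 2 would give $\|s_k\|^{p-2}<\|s_l\|^{p-2}$, which is impossible. Hence $\|s_k\|<\|s_l\|$.

The shifted Steihaug-Toint method relies on a comparison with the full problem (1). Here we use the classical characterization [10]: a feasible vector $d$ solves (1) if and only if there is a number $\lambda$ with

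$$(B+\lambda I)d=-g,\qquad B+\lambda I\succeq0,\qquad\lambda\ge0,\qquad\lambda(\Delta-\|d\|)=0. \tag{7}$$

If $\mathcal K_n\ne\mathcal R^n$, then $\lambda_n$ need not equal $\lambda$. For example, $B=\mathrm{diag}(1,-1)$, $g=(1,0)^T$ and $\Delta=2$ give $\lambda_n=0$ and $\lambda=1$. The inequality required by the method holds nevertheless.

**Corollary 3** *Let $d$ solve (1), and let $\lambda$ satisfy (7). Then the multipliers of (2) with the same radius satisfy $0\le\lambda_k\le\lambda$ for $1\le k\le n$.*

**Proof.** By Theorem 1, it suffices to exclude $\lambda_n>\lambda$. In that case $\|d_n\|=\Delta\ge\|d\|$. Since $\mathcal K_n$ contains $g$ and is invariant under $B$, condition (3) gives $(B+\lambda_nI)d_n=-g$. Hence

$$(B+\lambda I)(d-d_n)=(\lambda_n-\lambda)d_n.$$

Multiplying by $(d-d_n)^T$ and using $B+\lambda I\succeq0$, we get $d_n^Td\ge\Delta^2$. This forces $d=d_n$. The displayed equation then gives $d_n=0$, contrary to $\|d_n\|=\Delta$. □

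## 4 Conclusion

The monotonicity of the multipliers follows from the sign pattern of the Lanczos recurrence. Minimality makes the coordinates of each solution positive, and one equation of the recurrence then orders the multipliers. The argument applies to every symmetric matrix, including the case in which the Krylov sequence terminates early. Like the theorem of [7], it concerns exact solutions of the subproblems (2) in exact arithmetic.
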